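\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xc}{\mathrm{xc}}
\newcommand{\xp}{\mathrm{xc}_{\mathrm{psd}}}
\newcommand{\MATCH}{\mathrm{MATCH}}
\newcommand{\STAB}{\mathrm{STAB}}
\newcommand{\COR}{\mathrm{COR}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\width}{width}
\DeclareMathOperator{\sign}{sign}

\title{The Convex Hull of a Graph Has a Quasi-Polynomial Linear Lift\\ Only if the Graph Is Nearly Complete or Nearly Empty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The strongest constraint set available in a convex invariant relaxation of the edit distance from a graph $G$ is the convex hull $P(G)$ of all adjacency matrices of $G$. The traveling salesman and perfect matching polytopes are two special cases. We determine, for every graph, the size of the smallest linear program that describes $P(G)$, up to a quasi-polynomial. Suppose that $G$ has $n$ vertices and that $k\geq 1$ of them must be deleted to leave a clique or a stable set. Then this size lies between $2^{\Omega(k^{1/34})}$ and $n^{k+2}$. Consequently, a linear relaxation of quasi-polynomial size can be exact for all target graphs and all nonnegative edit costs if and only if $k$ is polylogarithmic in $n$. For trees and planar graphs the lower bound improves to $2^{\Omega(k/\log 2k)}$. For semidefinite programs we prove the lower bound $2^{\Omega(k^{1/139}/b)}$ when $G$ or its complement has no $K_{b,b}$ subgraph, which covers almost all graphs. The semidefinite bound uses a recent preprint on the perfect matching polytope.
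\end{abstract}

\section{Introduction}

Comparing two graphs whose vertices carry no common labeling is a basic task in chemistry, biology and pattern recognition. A standard measure is the \emph{edit distance}, the least cost of the edge insertions and deletions that turn one graph into a copy of the other. Computing it is NP-hard even for trees \cite{GRW}, although additive approximations are available under structural assumptions \cite{DGNN}.

Candogan and Chandrasekaran \cite{CC} bound this distance from below. They replace the set of adjacency matrices of one graph $G$ by a convex superset that is invariant under relabeling. They show that a spectral choice of this set is exact when $G$ is vertex-transitive with few eigenvalues and the other graph is sufficiently close to $G$. They also ask which convex set best reflects the structure of a given graph, and they observe that the ideal choice, the convex hull of the adjacency matrices, cannot be tractable for all graphs unless P$=$NP. That observation does not say which graphs are responsible. Since the set may be tailored to $G$, one could hope that sparsity or symmetry brings the ideal choice within reach.

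In this paper we show that, for linear programs of quasi-polynomial size, the ideal choice is within reach only when $G$ is a clique or a stable set apart from polylogarithmically many vertices. We obtain the same conclusion for semidefinite programs when $G$ or its complement has only polylogarithmically large balanced bicliques. No symmetry is required of the programs, and no complexity assumption is used.

\subsection{The Setting}\label{sec:setting}

We identify a graph on $[n]$ with its $0/1$ vector in $\R^{\binom n2}$. A \emph{copy} of $G$ is a graph on $[n]$ that is isomorphic to $G$. We call the elements of $[n]$ \emph{positions} when we think of the vertices of $G$ as being placed on them.

\begin{definition}[\cite{CPW}]
The \emph{convex hull of $G$} is the polytope $P(G)=\conv\{X: X\text{ is a copy of }G\}$.
\end{definition}

Let $H$ be a target graph on $[n]$, and let $\gamma_{ij}\geq0$ be the cost of editing the pair $ij$ of $H$. Given a closed convex set $\mathcal C$ with $P(G)\subseteq\mathcal C\subseteq[0,1]^{\binom n2}$, the relaxation is
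\begin{equation}\tag{$R$}\label{eq:R}
\min_{X\in\mathcal C}\ \sum_{i<j}\gamma_{ij}\,|X_{ij}-H_{ij}|.
\end{equation}
For unit costs this is the program of \cite{CC}. Restricting $\mathcal C$ to the cube takes at most $n^2$ inequalities and can only improve the bound. We call \eqref{eq:R} \emph{exact} if its value equals the edit distance, which is the same minimum taken over copies of $G$.

On the cube the objective is affine, and every linear function arises in this way up to an additive constant. By separation, \eqref{eq:R} is exact for all $H$ and all $\gamma\geq0$ if and only if $\mathcal C=P(G)$. The question is therefore how concisely $P(G)$ can be described.

\subsection{Lifts of Polytopes}

The \emph{linear extension complexity} $\xc(K)$ of a polytope $K$ is the least number of facets of a polytope that maps affinely onto $K$. The \emph{semidefinite extension complexity} $\xp(K)\leq\xc(K)$ is the least $r$ such that $K$ is an affine image of an affine slice of the cone of $r\times r$ positive semidefinite matrices. We write $K'\preceq K$ if $K'$ is an affine image of a face of $K$. This relation is transitive, and both complexities are monotone with respect to it.

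\textbf{Particular graphs.} If $G$ is a cycle or a perfect matching, then $P(G)$ is the traveling salesman or the perfect matching polytope. Yannakakis \cite{Yan} ruled out small symmetric linear lifts of both. General linear lifts were ruled out by Fiorini et al.\ \cite{FMPTW} and Rothvoss \cite{Rot}, respectively. Semidefinite lifts were ruled out by Lee, Raghavendra and Steurer \cite{LRS} and in a recent preprint of OpenAI \cite{OAI}, respectively. Kothari and Lin \cite{KL} have strengthened the method of \cite{LRS}, and reductions carry such bounds to many other specific polytopes \cite{AT}.

\textbf{Classifications.} The closest earlier results that we know of are the following. Papadimitriou and Yannakakis \cite{PY} related the complexity of finding a shortest spanning tree of a prescribed shape to a deletion parameter of that shape. Curticapean and Marx \cite{CM} showed that the vertex cover number governs the complexity of counting subgraphs. Aboulker et al.\ \cite{AFHMS} related the extension complexity of correlation polytopes to treewidth. None of these gives a lower bound for $P(G)$ with $G$ arbitrary.

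\subsection{Our Contributions}

Let $k(G)$ be the least number of vertices whose deletion leaves a clique or a stable set. Theorem~\ref{thm:main} shows that $\log\xc(P(G))$ and $k(G)+\log n$ are polynomially related for every graph that is neither complete nor empty. Theorem~\ref{thm:psd} gives a semidefinite lower bound when $G$ or its complement excludes a biclique. Theorem~\ref{thm:sparse} gives better exponents for sparse graphs. Section~\ref{sec:families} lists consequences, including one for unit edit costs and regular graphs.

The main difficulty is that a reduction cannot choose $G$, and the coordinates of $P(G)$ do not reveal which vertex occupies which position. A face designed to contain certain copies of $G$ may therefore contain many unintended ones. In Section~\ref{sec:proofs} we control these copies by an extremal packing argument when $G$ is sparse, and by counting when $G$ has a dense subgraph.

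\paragraph{Notation} We write $\bar G$ for the complement and $\tau(G)$ for the vertex cover number, so $k(G)=\min\{\tau(G),\tau(\bar G)\}$. The number of edges inside a set $S$ is $e(S)$, and $d(G)=\max_{S\neq\emptyset}e(S)/|S|$ is the maximum density. The neighborhood of $v$ is $N(v)$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\log$ is to base two.

\section{Lift Size of the Convex Hull of a Graph}\label{sec:results}

Let $\MATCH(m)$ be the convex hull of the matchings of $K_m$, and let $\STAB(\Gamma)$ be the convex hull of the stable sets of a graph $\Gamma$. We use the following known bounds. The first and third are proved for the perfect matching polytope, which is a face of $\MATCH(m)$ for even $m$.

\begin{theorem}\label{thm:known}
For all sufficiently large $m$:
\begin{enumerate}
\item \cite{Rot} $\xc(\MATCH(m))\geq2^{cm}$.
\item \cite{GJW} Some graph $\Gamma$ with at most $m$ vertices and maximum degree at most $C$ satisfies $\xc(\STAB(\Gamma))\geq2^{cm/\log m}$.
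\item \cite{OAI} $\xp(\MATCH(m))\geq2^{cm}$.
\end{enumerate}
\end{theorem}

Our results on linear lifts use only the first two parts.

\subsection{Main Results}

In the next three theorems $G$ has $n$ vertices and $k=k(G)\geq1$. If $k(G)=0$, then $P(G)$ is a point.

\begin{theorem}\label{thm:main}
Every such graph satisfies
\[
2^{c\,k^{1/34}}\ \leq\ \xc(P(G))\ \leq\ n^{k+2}.
\]
In particular, the convex hulls of a family of graphs have linear lifts of size $2^{(\log n)^{O(1)}}$ if and only if $k(G)\leq(\log n)^{O(1)}$ on that family.
\end{theorem}

Polynomial size does not force $k$ to be bounded. A matching with $\lfloor\log n\rfloor$ edges, padded with isolated vertices, has a convex hull with a polynomial lift \cite{KPT}.

\begin{theorem}\label{thm:psd}
If $G$ or $\bar G$ has no subgraph isomorphic to $K_{b,b}$, then
\[
\xp(P(G))\ \geq\ 2^{c\,k^{1/139}/b}.
\]
\end{theorem}

We have not optimized these exponents. For sparse graphs the argument is much more efficient.

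\begin{theorem}\label{thm:sparse}
If $d(G)\leq D$ for an integer $D\geq1$, then
\[
\xc(P(G))\geq2^{c\,k/(D^8\log 2k)}\qquad\text{and}\qquad \xp(P(G))\geq2^{c\,(k/D^8)^{1/3}}.
\]
\end{theorem}

By Section~\ref{sec:setting}, each lower bound applies to every set $\mathcal C$ that makes \eqref{eq:R} exact for all targets and all nonnegative costs.

\subsection{Consequences for Graph Families}\label{sec:families}

\paragraph{Trees, Planar Graphs and Molecules} Planar graphs have $d(G)\leq3$. For them, Theorems~\ref{thm:main} and~\ref{thm:sparse} show that $\log\xc(P(G))$ equals $k$ up to a factor $O(\log n)$. Connected graphs of maximum degree four, such as the carbon skeletons studied in \cite{CC}, have $k=\Omega(n)$. Every one of them needs a linear lift of size $2^{\Omega(n/\log n)}$ and a semidefinite lift of size $2^{\Omega(n^{1/3})}$.

\paragraph{Almost All Graphs} With probability tending to one, a uniformly random graph has $k\geq n-3\log n$ and no $K_{b,b}$ with $b=\lceil3\log n\rceil$. Hence $\xp(P(G))\geq2^{n^{\Omega(1)}}$ for almost all graphs.

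\paragraph{Regular Graphs} A regular graph that is neither complete nor empty has $k\geq n/2$, so $\xc(P(G))\geq2^{cn^{1/34}}$. This applies to the Johnson, Kneser, Hamming and strongly regular families of \cite{CC}. When the degree is large, unit costs already force a large lift.

\begin{corollary}\label{cor:unit}
Let $G$ be $\Delta$-regular with $1\leq\Delta\leq(n-1)/2$, or the complement of such a graph. If a polytope $\mathcal C$ makes \eqref{eq:R} exact for every $H$ at unit costs, then $\xc(\mathcal C)\geq2^{c(\Delta/\log n)^{1/3}}$.
\end{corollary}

\paragraph{Hereditary Classes} For classes closed under induced subgraphs there is no intermediate growth.

\begin{corollary}\label{cor:her}
Let a class of graphs be closed under induced subgraphs. If $k$ is bounded on the class, then $\xc(P(G))\leq n^{O(1)}$ on the class. Otherwise it contains arbitrarily large graphs with $\xc(P(G))\geq2^{cn^{1/34}}$.
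\end{corollary}

\section{Proofs of Results from Section~\ref{sec:results}}\label{sec:proofs}

\subsection{Constructing Hard Faces and Projections}

We state the intermediate lemmas here and prove them in Section~\ref{sec:details}. Since $P(\bar G)=\mathbf 1-P(G)$, we may replace $G$ by its complement at any time.

\paragraph{Dense graphs} Let $A$ be the adjacency matrix of $G$. A \emph{pairing} is a list of disjoint ordered pairs of vertices $(u_1,v_1),\dots,(u_m,v_m)$. For $x\in\{\pm1\}^m$, let $A^x$ be the copy obtained by exchanging $u_i$ and $v_i$ whenever $x_i=-1$. The entry of $A^x$ at $u_iu_j$ depends only on $x_i$ and $x_j$. In its multilinear expansion, the coefficient of $x_ix_j$ is $\theta_{ij}/4$, where
\[
\theta_{ij}=A_{u_iu_j}-A_{u_iv_j}-A_{v_iu_j}+A_{v_iv_j}.
\]
The \emph{interaction graph} of the pairing has vertex set $[m]$ and an edge $ij$ whenever $\theta_{ij}\neq0$. It does not change when $G$ is complemented.

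\begin{lemma}\label{lem:pair}
\begin{enumerate}
\item If $S$ is a set of at least $40$ vertices, each of degree at most $(n-1)/2$, then some pairing with at most $|S|$ pairs has at least $e(S)/450$ interaction edges.
\item If $D=\min\{d(G),d(\bar G)\}\geq2000$, then for some $m\geq1$ a pairing with $m$ pairs has at least $cDm$ interaction edges.
\end{enumerate}
\end{lemma}

For a polytope $K$, put $\width(K)=\E\max_{y\in K}\langle\sigma,y\rangle$, where $\sigma$ is a uniformly random sign vector. If $K$ has $M$ vertices, each of Euclidean norm at most $a$, then the standard subgaussian maximal inequality gives
\begin{equation}\label{eq:massart}
\width(K)\leq a\sqrt{2\ln M}.
\end{equation}
The next lemma says that a small linear lift forces a large width. Fourier analysis of the slack functions of a lift goes back to Chan et al.\ \cite{CLRS}, and Brown-Cohen and Raghavendra \cite{BR} proved lower bounds for lifts on random objectives. Here a first-order perturbation suffices.

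\begin{lemma}\label{lem:width}
Let $\mathcal C\supseteq P(G)$ be a polytope with $r=\xc(\mathcal C)\geq2$, and let $\Lambda$ be the interaction graph of a pairing. The projection $K$ of $\mathcal C$ onto the coordinates $u_iu_j$, $ij\in E(\Lambda)$, satisfies
\[
\width(K)\geq\frac{|E(\Lambda)|}{64\,(\ln4r)^{3/2}}.
\]
\end{lemma}

\paragraph{Sparse graphs} Let $P^{\downarrow}(G)=\{y:0\leq y\leq x\text{ for some }x\in P(G)\}$. This is the convex hull of all subgraphs of copies of $G$. Each of its two complexities exceeds that of $P(G)$ by at most $n^2$.

\begin{definition}
A polytope $K$ is \emph{$N$-hard} if $\MATCH(2N)\preceq K$, or if $\STAB(\Gamma)\preceq K$ for every graph $\Gamma$ with $|V(\Gamma)|+|E(\Gamma)|\leq N/36$.
\end{definition}

The polytope $\MATCH(m)$ is the stable set polytope of the line graph of $K_m$, which has at most $m^3$ vertices and edges in total. Hence Theorem~\ref{thm:known} shows that, for large $N$, every $N$-hard polytope satisfies
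\begin{equation}\label{eq:hard}
\xc(K)\geq2^{cN/\log N},\qquad \xp(K)\geq2^{cN^{1/3}}.
\end{equation}

Yannakakis \cite{Yan} obtained matchings from tours by forcing one edge at each position, which leaves room for exactly one more. We also force pendant edges. Their number is selected by an extremal packing, and the same packing occupies the parts of $G$ that would spoil the reduction.

\begin{lemma}\label{lem:pack}
Let $G$ have an edge, and let $Q\geq1$ be an integer. For some integer $N\geq\tau(G)/(18Q^2)$, either $P^\downarrow(G)$ is $N$-hard, or $G$ has $N$ disjoint edges all of whose endpoints have degree greater than $Q$.
\end{lemma}

\begin{lemma}\label{lem:sparse}
Let $G$ have an edge, and let $d(G)\leq D$ for an integer $D\geq1$. Then $G$ has an induced subgraph $G'$ such that $P(G')\preceq P(G)$ and $P^\downarrow(G')$ is $N$-hard for some $N\geq c\,\tau(G)/D^8$.
\end{lemma}

\paragraph{Dense graphs without bicliques} Lemma~\ref{lem:width} concerns only linear lifts. For semidefinite lifts we find a face that maps onto the correlation polytope
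\[
\COR(m)=\conv\{zz^T:z\in\{0,1\}^m\}.
\]
We use Pyber's theorem \cite{Pyb} that an $s$-vertex graph with at least $CR^2s\log s$ edges contains an $R$-regular subgraph. We also need small clique subdivisions. The proof of the next lemma is the usual expansion argument \cite{KS,SS}, and we include it to track the dependence on $m$.

\begin{lemma}\label{lem:sub}
Let $n\geq3$. A graph $\Lambda$ with at most $n$ vertices and $d(\Lambda)\geq Cm^2\log^3n$ contains a subdivision of $K_m$ with at most $Cm^2\log^2n$ vertices.
\end{lemma}

\begin{lemma}\label{lem:cor}
If $G$ has no $K_{b,b}$ subgraph and $d(G)\geq Cb^{14}m^4\log^9n$, then $\COR(m)\preceq P(G)$.
\end{lemma}

\subsection{Proofs}\label{sec:details}

\subsubsection{Proof of Lemma~\ref{lem:pair}}

For the first part, let $U=\{u_1,\dots,u_m\}$ be a random subset of $S$ of size $\lfloor|S|/4\rfloor$. Choose distinct partners $v_i$ at random outside $U$. An edge of $G[S]$ lies inside $U$ with probability at least $1/25$. Each $u_i$ has at least $n/4$ non-neighbors outside $U$. So for an edge $u_iu_j$, we have $A_{u_iv_j}=A_{v_iu_j}=0$ with probability at least $\frac n4(\frac n4-1)/n^2\geq1/18$. In that event $\theta_{ij}\geq1$. Taking expectations proves the claim.

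For the second part, let $V_0$ be the set of vertices of degree at most $(n-1)/2$, and let $V_1$ be the rest. If $G[V_0]$ or $\bar G[V_1]$ has maximum density at least $D/100$, apply the first part to $G$ or $\bar G$.

Otherwise, $D\leq d(G)\leq D/100+|V_1|$, and likewise $D\leq D/100+|V_0|$. Put $m=\lfloor D/2\rfloor$ and fix $m$-element sets $U\subseteq V_1$ and $W\subseteq V_0$. List them in independent random orders as $u_1,\dots,u_m$ and $v_1,\dots,v_m$. For $i\neq j$, each of the events $A_{u_iu_j}=0$ and $A_{v_iv_j}=1$ has probability at most $(mD/100)/\binom m2\leq1/20$. The joint law of $(u_i,v_j)$ and $(u_j,v_i)$ is within total variation distance $2/m$ of two independent uniform elements of $U\times W$. Therefore $A_{u_iv_j}=A_{u_jv_i}$ with probability at least $1/2-2/m$. It follows that $\theta_{ij}=\pm1$ with probability at least $1/3$, so some pairing has at least $\binom m2/3$ interaction edges.

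\subsubsection{Proof of Lemma~\ref{lem:width}}

Write $K=\pi(Z)$, where $\pi$ is affine and $Z$ is a polytope given within its affine hull by affine inequalities $f_1,\dots,f_r\geq0$. Let $z^*$ maximize $\sum_a\ln f_a$ on $Z$, and rescale so that $f_a(z^*)=1$ for all $a$. First-order optimality gives $\sum_af_a\equiv r$. Hence $0\leq f_a\leq r$ on $Z$.

For each $x\in\{\pm1\}^m$, choose $z(x)\in Z$ above the projection of $A^x$. Put $g_a(x)=f_a(z(x))$, $\mu_a=\E g_a$ and $\hat g_a(ij)=\E[g_a(x)x_ix_j]$, with $x$ uniform. All sums over $ij$ below range over $E(\Lambda)$. Let $p=\ln4r\geq2$, let $p'$ be the conjugate exponent, and let $h=\sum\hat g_a(ij)x_ix_j$. H\"older's inequality and hypercontractivity for quadratic polynomials \cite[Chapter 9]{OD} give
\[
\|h\|_2^2=\E[g_ah]\leq\|g_a\|_{p'}\|h\|_p\leq\mu_a^{1/p'}r^{1/p}\,(p-1)\|h\|_2.
\]
Thus
\begin{equation}\label{eq:level2}
\Big(\sum\hat g_a(ij)^2\Big)^{1/2}\leq\mathrm e\,p\,(1+\mu_a).
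\end{equation}

Set $\epsilon=1/(8p^{3/2})$. For $\sigma\in\{\pm1\}^{E(\Lambda)}$, define
\[
z_\sigma=\tfrac12z^*+\E_x\Big[\Big(\tfrac12+\epsilon\sum\sigma_{ij}\sign(\theta_{ij})x_ix_j\Big)z(x)\Big].
\]
This is an affine combination of points of $Z$, and
\[
f_a(z_\sigma)=\tfrac12(1+\mu_a)+\epsilon\sum\sigma_{ij}\sign(\theta_{ij})\hat g_a(ij).
\]
By \eqref{eq:level2} and Hoeffding's inequality, this is negative with probability at most $\exp(-1/(8\mathrm e^2\epsilon^2p^2))\leq\mathrm e^{-p}=1/(4r)$. So both $z_\sigma$ and $z_{-\sigma}$ lie in $Z$ with probability at least $1/2$.

The only quadratic term in the coordinate $u_iu_j$ of $\pi(z(x))$ is $\theta_{ij}x_ix_j/4$. Therefore
\[
\langle\sigma,\pi(z_\sigma)-\pi(z_{-\sigma})\rangle=\frac\epsilon2\sum|\theta_{ij}|\geq\frac\epsilon2|E(\Lambda)|.
\]
By symmetry, $2\width(K)$ is the expectation of the nonnegative quantity $\max_{y\in K}\langle\sigma,y\rangle-\min_{y\in K}\langle\sigma,y\rangle$. Hence $\width(K)\geq\epsilon|E(\Lambda)|/8$.

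\subsubsection{Proof of Lemma~\ref{lem:pack}}

For $q\geq0$ and $t\in\{1,2\}$, form the tree $T_{q,t}$ from a path with $t$ edges, called its \emph{spine}, by attaching $q$ new leaves to every spine vertex. Give it rank $2q+t$. Consider families of vertex-disjoint subgraphs of $G$, each isomorphic to such a tree of rank at most $2Q+1$. Choose a family that has as many trees of rank $2Q+1$ as possible, then as many of rank $2Q$ as possible, and so on.

The vertices of this family cover all edges of $G$, since otherwise we could add a copy of $T_{0,1}$. Each tree has at most $3(Q+1)$ vertices. Hence some $T_{q,t}$ occurs $N$ times, where
\[
N\geq\frac{\tau(G)}{3(Q+1)(2Q+1)}\geq\frac{\tau(G)}{18Q^2}.
\]
If this tree is $T_{Q,1}$, the spines give the second alternative. Assume that its rank is at most $2Q$.

Let $S$ be the set of the $(t+1)N$ spine vertices of these $N$ trees. Let $F_0$ consist of their non-spine edges, together with all edges of the trees of higher rank in the family. Take the face of $P^\downarrow(G)$ on which the coordinates in $F_0$ equal one, and project it onto the pairs inside $S$. The result is $\conv\F$, where
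\[
\F=\{\text{graphs }F\text{ on }S: F_0\cup F\text{ is contained in a copy of }G\}.
\]
The family $\F$ is closed under taking subgraphs and contains the union of the spines. It is also closed under permutations of $S$, because every such permutation extends to an automorphism of $F_0$.

No $F\in\F$ contains a path with $t+1$ edges. For $t=1$, such a path and the leaves attached to it would form $T_{q,2}$. For $t=2$, the middle edge of the path would be the spine of a $T_{q+1,1}$, with the two ends of the path as the extra leaves. In either case a copy of $G$ would contain all the chosen trees of higher rank and, disjointly from them, one more tree of rank $2q+t+1$. This contradicts the choice of the family.

If $t=1$, then $\F$ is exactly the set of matchings on $S$, and we are done.

Let $t=2$. We know that $\F$ excludes three-edge paths. It also includes every graph on $S$ that has at most $N$ non-isolated vertices and whose components are paths with at most two edges. First let $\Gamma$ have maximum degree at most three and at most $N/9$ vertices. Using distinct positions in $S$, introduce the following pairs.
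\begin{itemize}
\item For each vertex $v$ of $\Gamma$: a \emph{forced} pair $a_v\bar a_v$, a \emph{main} pair $va_v$, and three \emph{arms} $vv^1$, $vv^2$ and $\bar a_vv^3$. Assign distinct arms to the edges at $v$, and discard unused arms.
\item For each edge $vw$ of $\Gamma$, with assigned arms ending at $v^i$ and $w^j$: a forced pair $b_{vw}b_{wv}$ and two \emph{links} $v^ib_{vw}$ and $w^jb_{wv}$.
\end{itemize}
This uses at most $9|V(\Gamma)|\leq N$ positions. Pass to the face of $\conv\F$ on which forced pairs equal one and unlisted pairs equal zero.

Together with the forced pairs, each of the following creates a three-edge path: a main pair and an arm of the same vertex; an arm and the link that meets it; the two links of one edge. Conversely, if these three conflicts are avoided, every component is a path with at most two edges. So the vertices of this face are exactly the conflict-free selections.

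Now pass to the face on which each arm and its link sum to one. There a selected main pair forces all links of its vertex, so the selected main pairs form a stable set of $\Gamma$. Every stable set occurs: select the main pairs and links of its vertices, and the arms of all other vertices. Hence $\STAB(\Gamma)\preceq P^\downarrow(G)$.

For a general $\Gamma$, replace each vertex of degree $j\geq1$ by a path on $2j-1$ vertices, and attach its $j$ edges to the odd-numbered vertices of that path. The new graph $\Gamma'$ has maximum degree at most three and at most $4(|V(\Gamma)|+|E(\Gamma)|)$ vertices. The face of $\STAB(\Gamma')$ on which the edge inequalities of these paths are tight projects onto $\STAB(\Gamma)$. Thus $P^\downarrow(G)$ is $N$-hard.

\subsubsection{Proof of Lemma~\ref{lem:sparse}}

We first observe that degree thresholds define faces. Let $V_+$ be the set of vertices of degree greater than some number. A copy of $G$ maximizes the sum of the degrees of the positions in $V_+$ exactly when these positions are occupied by the vertices of $V_+$, in any order. Projecting this face gives
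\begin{equation}\label{eq:threshold}
P(G[V_+])\preceq P(G)\qquad\text{and}\qquad P(G-V_+)\preceq P(G).
\end{equation}

Write $\tau=\tau(G)$ and apply Lemma~\ref{lem:pack} with $Q=2D$. In the first alternative, take $G'=G$. Otherwise, the graph $G_1$ induced by the vertices of degree greater than $2D$ has a matching of size at least $\tau/(72D^2)$.

Let $B$ be a minimum vertex cover of $G$ and let $Y=V(G_1)\setminus B$. Then $2D|Y|\leq e(B\cup Y)\leq D(\tau+|Y|)$, so $|Y|\leq\tau$. Thus $G_1$ has at most $2\tau$ vertices and at most $2\tau D$ edges. Put $\Delta=576D^3$. At most $4\tau D/\Delta=\tau/(144D^2)$ vertices have degree greater than $\Delta$ in $G_1$. Deleting them leaves a graph $G'$ with maximum degree at most $\Delta$ and a matching of size at least $\tau/(144D^2)$.

Two applications of \eqref{eq:threshold} give $P(G')\preceq P(G)$. Apply Lemma~\ref{lem:pack} to $G'$ with $Q=\Delta$. The second alternative is impossible, so $P^\downarrow(G')$ is $N$-hard with $N\geq c\tau/D^8$.

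\subsubsection{Proof of Lemma~\ref{lem:sub}}

Put $\epsilon=1/\ln n$, and let $S$ maximize $e(S)/|S|^{1+\epsilon}$. Then $\delta=e(S)/|S|\geq d(\Lambda)/\mathrm e$, and $\Lambda[S]$ has minimum degree at least $\delta$.

Let $X\subseteq S$ have size $x|S|$ with $0<x\leq1/2$, and suppose that it has $y|S|$ neighbors in $S\setminus X$. Every edge of $\Lambda[S]$ avoids $X$ or lies inside the union of $X$ and these neighbors. So the choice of $S$ gives
\[
1\leq(x+y)^{1+\epsilon}+(1-x)^{1+\epsilon}.
\]
If $y<\epsilon x/4$, the right side is at most $x(1+\epsilon/4)(3/4)^\epsilon+1-x<1$. Hence $y\geq\epsilon x/4$.

Delete any set of at most $\epsilon\delta/16$ vertices from $S$. A ball of radius one still has at least $\delta/2$ vertices. Each further step enlarges it by a factor of at least $1+\epsilon/8$, until it exceeds $|S|/2$. So any two remaining vertices are joined by a path of length $O(\log^2n)$. Choose $m$ branch vertices and join them pair by pair, avoiding the other branch vertices and the interiors of earlier paths. This uses $O(m^2\log^2n)\leq\epsilon\delta/16$ vertices.

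\subsubsection{Proof of Lemma~\ref{lem:cor}}

The absence of $K_{b,b}$ enters only through the following fact.
\begin{quote}
$(*)$ If $\lambda\geq1$ and $|W|\geq2b\lambda$, then fewer than $b$ vertices $x$ satisfy $|W\setminus N(x)|\leq\lambda$.
\end{quote}
Indeed, $b$ such vertices would have at least $b$ common neighbors.

Let $g=O(m^2\log^2n)$ be the size bound in Lemma~\ref{lem:sub}. With a small constant $c_0$ and then a large constant $C_0$, set
\[
p=\frac{c_0}{b^4g\log n},\qquad\rho=\frac{4\ln n}{p},\qquad R=\lceil C_0b^3\rho\rceil=\Theta(b^7m^2\log^4n).
\]
By Pyber's theorem, $G$ has an $R$-regular subgraph $J$. Let $U=V(J)$ and $s=|U|>R$.

\emph{Step 1: a reference set.} Call a quadruple $(u,v,u',v')$ of distinct vertices of $U$ \emph{active} if $uu'\in E(J)$ and $A_{uv'}=A_{vu'}=0$. The pairs $(u,v)$ and $(u',v')$ then interact. By $(*)$, all but fewer than $b$ vertices $x$ satisfy $|U\setminus N(x)|>s/(2b)$. So the number of active quadruples is at least
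\[
\frac{Rs}2\Big(\frac s{2b}-2\Big)^2\geq\frac{Rs^3}{32b^2}.
\]

Include each vertex of $U$ in a set $T$ independently with probability $p$. By Markov's inequality and a union bound, we can fix $T$ with three properties:
\begin{itemize}
\item $|T|\leq4ps$;
\item at least half of the active quadruples avoid $T$;
\item for all vertices $w,x,y$ of $G$, the set $(N(w)\cap U)\setminus(N(x)\cup N(y))$ meets $T$ whenever it has more than $\rho$ elements.
\end{itemize}

The \emph{trace} of a vertex $w$ is $N(w)\cap T$. Its \emph{class} is the set of vertices of $G$ with the same trace. A vertex \emph{splits} a class if it is adjacent to some but not all of its members. A pair $(x,y)$ \emph{covers} $w$ if the trace of $w$ is contained in $N(x)\cup N(y)$.

Fix $w\in U$. Every member of its class misses at most $\rho$ vertices of $N(w)\cap U$, so the class has fewer than $b$ members by $(*)$. Each member differs from $w$ in its adjacency to at most $2\rho$ vertices of $U$. So at most $2b\rho$ vertices of $U$ split the class.

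Moreover, at most $2bs$ ordered pairs from $U$ cover $w$. To see this, put $W_x=(N(w)\cap U)\setminus N(x)$. By $(*)$, fewer than $b$ vertices $x$ have $|W_x|\leq2b\rho$. For any other $x$, a covering pair $(x,y)$ must have $|W_x\setminus N(y)|\leq\rho$, which leaves fewer than $b$ choices of $y$.

\emph{Step 2: many disjoint gadgets.} Call an active quadruple \emph{good} if it avoids $T$ and none of the following happens: one of its pairs covers a vertex of the other; the two vertices of one pair have the same trace; a vertex of one pair splits the class of a vertex of the other. These three events exclude at most $(8b+2b+16b\rho)s^3$ quadruples. Hence at least $Rs^3/(128b^2)$ quadruples are good.

Choose a uniformly random pairing in $U$ with $h=\lfloor s/(32b)\rfloor$ pairs. Join two pairs if they form a good quadruple and no third pair covers any of its four vertices. Given the quadruple, some third pair covers one of them with probability at most $h\cdot16b/s\leq1/2$. So for some pairing, the resulting graph $\Lambda$ has at least
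\[
\binom h2\frac{R}{256b^2s}\geq\frac{c_1Rs}{b^4}
\]
edges, where $c_1$ does not depend on $c_0$ or $C_0$. Its maximum degree is at most $R$. Discard its isolated vertices. Then no remaining pair covers a vertex of another, and all vertices in the remaining pairs have distinct traces.

As long as at most $c_1s/(2b^4)$ vertices have been removed from $\Lambda$, its density is at least $c_1R/(2b^4)$, and Lemma~\ref{lem:sub} applies. We can therefore extract $M\geq c_1s/(2b^4g)$ vertex-disjoint subdivisions $\Lambda_1,\dots,\Lambda_M$ of $K_m$. For small $c_0$ we have
\begin{equation}\label{eq:M}
2^M>n^{|T|}.
\end{equation}
Let $S_j$ be the union of the pairs in $\Lambda_j$.

\emph{Step 3: one gadget is rigid.} In any copy $X$ of $G$, each position has a trace on the positions $T$. Count the positions with each trace, and the edges between each two traces. These counts depend only on which vertices of $G$ occupy $T$, so together they take at most $n^{|T|}$ values. Let $I_j(X)$ be the list of those counts that involve only the original traces of vertices of $S_j$.

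Call a position in $S_1\cup\dots\cup S_M$ \emph{admissible} in $X$ if its trace is contained in the union of the two original traces of its pair. By Step 2, an admissible position never carries the original trace of a vertex from another pair. Call a copy $X$ \emph{$j$-fresh} if all positions in $S_1\cup\dots\cup S_{j-1}$ are admissible, and $X$ agrees with $A$ on all coordinates that do not touch these positions.

For a $j$-fresh $X$, let $\F_j(X)$ be the set of copies that agree with $X$ on all coordinates not touching $S_j$, and in which all positions of $S_j$ are admissible. These conditions fix certain coordinates to $0$ or $1$, so $\F_j(X)$ is the vertex set of a face of $P(G)$. It contains $X$, and it is closed under exchanging the two positions of any pair in $S_j$. Every $Y\in\F_j(X)$ is $(j+1)$-fresh. It also satisfies $I_i(Y)=I_i(X)$ for $i<j$, because no position of $S_j$ contributes to $I_i$ in either copy.

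Suppose that $I_j$ is nonconstant on $\F_j(X)$ for every $j$ and every $j$-fresh $X$. Starting from $A$, we can then choose between two values of $I_1$, then between two values of $I_2$, and so on, without changing earlier choices. This produces $2^M$ different lists of counts, contrary to \eqref{eq:M}. So there are $j$ and a $j$-fresh $X$ for which $I_j$ is constant on $\F_j(X)$.

\emph{Step 4: the face.} Let $Y\in\F_j(X)$. Positions outside $S_j$ have the same traces in $X$ and $Y$. Since $I_j(Y)=I_j(X)$, the original trace of each $w\in S_j$ occurs in $Y$ at exactly one position of $S_j$. By admissibility, this position belongs to the pair of $w$. Thus, after exchanging some pairs, we obtain a copy $Y'\in\F_j(X)$ with the same traces as $X$.

Take $w,w'$ from two pairs that are adjacent in $\Lambda_j$, and let $K,K'$ be their classes in $A$. These are also their classes in $X$ and in $Y'$. Between $K$ and $K'$, the copies $X$ and $Y'$ can differ only on coordinates that touch $w$ or $w'$. In $X$ all these coordinates equal $A_{ww'}$, because $X$ agrees with $A$ there and neither vertex splits the class of the other. The two copies have equally many edges between $K$ and $K'$. A list consisting only of zeros, or only of ones, is determined by its sum. Hence $Y'_{ww'}=A_{ww'}$.

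For each pair $(u_i,v_i)$ of $\Lambda_j$, choose $t_i\in T$ adjacent to exactly one of $u_i,v_i$. Project the face onto the coordinates $u_it_i$ and the coordinates $u_iu_{i'}$ with $ii'\in E(\Lambda_j)$. By what we have shown, the projected vertices are exactly the projections of the copies $A^x$, where $x$ ranges over $\{\pm1\}^{V(\Lambda_j)}$. Since each $\theta_{ii'}$ is nonzero, the projection is affinely isomorphic to
\[
\conv\big\{\big((x_i)_{i\in V(\Lambda_j)},\,(x_ix_{i'})_{ii'\in E(\Lambda_j)}\big):x\in\{\pm1\}^{V(\Lambda_j)}\big\}.
\]
Finally, take the face on which $x_ix_{i'}=1$ for all but one edge of each path of the subdivision. This face maps affinely onto $\COR(m)$.

\subsubsection{Proof of Theorems~\ref{thm:main}, \ref{thm:psd} and~\ref{thm:sparse}}

Put $L=\log(\xc(P(G))+n^2)$ and $L'=\log(\xp(P(G))+n^2)$. We first check that the terms $n^2$ are harmless. Since $k\geq1$, the polytope is not a point, so $r=\xp(P(G))\geq2$. Its direction space is a nonzero permutation-invariant subspace of $\mathbf 1^\perp$. For $n\geq5$, the space $\mathbf 1^\perp$ is the sum of two irreducible representations, of dimensions $n-1$ and $n(n-3)/2$. Hence $n-1\leq\dim P(G)\leq r^2$. The inequality $n\leq r^2+1$ also holds for $n\leq4$. Consequently
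\[
L\leq5\log\xc(P(G)),\qquad L'\leq5\log\xp(P(G)),
\]
and it suffices to bound $L$ and $L'$ from below.

\emph{Theorem~\ref{thm:sparse}.} We have $k\leq\tau(G)$. Lemma~\ref{lem:sparse} and \eqref{eq:hard} give $L\geq ck/(D^8\log2k)$ and $L'\geq c(k/D^8)^{1/3}$, where bounded values of $N$ are absorbed into $c$. They also give
\begin{equation}\label{eq:sparse}
k\leq CD^8L^2\qquad\text{and}\qquad k\leq CD^8L'^3.
\end{equation}

\emph{Theorem~\ref{thm:main}, lower bound.} After complementing, assume that $d(G)\leq d(\bar G)$. If $d(G)\geq2000$, take the pairing from the second part of Lemma~\ref{lem:pair}, with $m$ pairs and interaction graph $\Lambda$. Let $K$ be the projection of $P(G)$ in Lemma~\ref{lem:width}. A vertex of $K$ is determined by the vertices of $G$ that occupy the $m$ positions $u_i$, so $K$ has at most $n^m$ vertices. Lemma~\ref{lem:width} and \eqref{eq:massart} give
\[
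\frac{c\,|E(\Lambda)|}{L^{3/2}}\leq\width(K)\leq\sqrt{2\,|E(\Lambda)|\,m\ln n}.
\]
Since $|E(\Lambda)|\geq c\,d(G)m$, we conclude that $d(G)\leq CL^3\log n\leq CL^4$. This also holds if $d(G)<2000$. Now \eqref{eq:sparse} gives $k\leq CL^{34}$.

\emph{Theorem~\ref{thm:main}, upper bound.} After complementing, let $G$ have a vertex cover of size $k$. There are at most $n^k$ ways $\phi$ to place this cover. For each of them, the copy is an affine function of the permutation matrix that places the other $n-k$ vertices. Introduce a nonnegative $(n-k)\times(n-k)$ matrix for each $\phi$, with all row and column sums equal to a variable $\lambda_\phi$, and require $\sum_\phi\lambda_\phi=1$. By Birkhoff's theorem this is a lift of $P(G)$, and it has at most $n^{k+2}$ inequalities.

\emph{Theorem~\ref{thm:psd}.} After complementing, assume that $G$ has no $K_{b,b}$. Every graph $\Gamma$ with at most $m$ vertices satisfies $\STAB(\Gamma)\preceq\COR(m)$, by setting the coordinates of its edges to zero. Taking the line graph of a complete graph gives $\xp(\COR(m))\geq2^{c\sqrt m}$ for large $m$. So the conclusion of Lemma~\ref{lem:cor} fails for $m=\lceil CL'^2\rceil$, and hence $d(G)\leq Cb^{14}L'^{17}$. Now \eqref{eq:sparse} gives $k\leq Cb^{112}L'^{139}$, which implies the theorem.

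\subsubsection{Proof of Corollaries~\ref{cor:unit} and~\ref{cor:her}}

For Corollary~\ref{cor:unit}, complementing $G$, $H$ and $\mathcal C$ together lets us assume that $G$ is $\Delta$-regular. We may also assume $n\geq40$, since $\xc(\mathcal C)\geq2$. On the cube, the unit-cost objective is $|E(H)|-\langle2H-\mathbf 1,X\rangle$. Exactness for all $H$ and \eqref{eq:massart} therefore give
\[
\width(\mathcal C)=\width(P(G))\leq n\sqrt{\Delta\ln n}.
\]
The first part of Lemma~\ref{lem:pair} provides a pairing with at least $cn\Delta$ interaction edges. By Jensen's inequality, a coordinate projection cannot increase the width. So Lemma~\ref{lem:width} gives $\width(\mathcal C)\geq cn\Delta/(\log\xc(\mathcal C))^{3/2}$. Comparing the two bounds proves the corollary.

For Corollary~\ref{cor:her}, the bounded case is the upper bound in Theorem~\ref{thm:main}. Otherwise, take a member $G$ with $j=\lceil k(G)/2\rceil$ large. Both $G$ and $\bar G$ contain a matching with $j$ edges. The endpoints of these two matchings induce a member of the class with between $2j$ and $4j$ vertices and with $k\geq j$. Apply Theorem~\ref{thm:main} to this graph.

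\section{Discussion}

For linear programs that must be exact for all targets and all costs, a single parameter decides, up to a quasi-polynomial, what can be gained by tailoring the constraint set to $G$. This complements the guarantees of \cite{CC}, which restrict the target to lie near $G$.

Three questions remain open. First, Theorem~\ref{thm:psd} says nothing when both $G$ and $\bar G$ contain very large bicliques. We expect Theorem~\ref{thm:main} to hold for semidefinite lifts of all graphs, with some exponent, but we have not proved this. Second, we treat unit edit costs only for regular graphs of large degree. The reduction for sparse graphs forces edges, and this may require unequal costs. Third, our general exponents are small, and it would be interesting to know whether $\xc(P(G))\geq2^{\Omega(k(G))}$ for every graph that is neither complete nor empty.

\end{document}
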